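\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Optimal local social learning with randomly placed bots: an exact rule and an all-or-nothing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a sparse directed configuration model with $n$ nodes learn a Bernoulli parameter $\theta$ over $T$ rounds, from private signals and from their neighbors. Each node is independently a bot with probability $\eps$, and bots may send anything. On local horizons, where $T$ is at most a suitable multiple of $\log n$, we show that a clipped log-linear rule is asymptotically minimax among all protocols for deciding between two states. When $\eps\to0$ and $\log(1/\eps)=o(T)$, we also find the optimal estimation error on these horizons. It is $\kappa\eps\sqrt{\theta(1-\theta)/T}$, where $\kappa$ is given by a variational formula in the degree distribution. Almost every agent can reach any coarser accuracy, while at any finer accuracy the bots can leave the agents with asymptotically no information. The constant $\kappa$ strictly exceeds the constant $\sqrt{\pi/2}$ of a central observer. On publicly known random regular graphs of degree at least four, the gap disappears once $T\gg\log n$, provided $\eps\gg n^{-1/2}$.
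\end{abstract}

\section{Introduction}\label{secIntro}

A social network lets people pool evidence that none of them could collect alone. It also lets a few automated accounts feed false evidence into the pool, after which honest users pass it on. Vial and Subramanian \cite{VS} showed how much damage this can do. In their model, agents on a sparse random network average belief parameters with their neighbors, and a small fraction of those neighbors are bots. Agents first learn the true state. Once the horizon multiplied by the density of bots is large, they forget it. The network then leaves them worse off than isolation would.

That result concerns one update rule, and \cite{VS} closes by asking how other rules, such as the log-linear ones of \cite{LJS,NOU}, behave in the presence of bots. We take up the question behind it: \textit{how well can agents on such a network possibly learn, and by what rule?} We keep the signals, the directed configuration model and the local horizons of \cite{VS}. We let each node be a bot independently with probability $\eps$, we allow bots to behave arbitrarily, and we optimize over all protocols, with no limit on memory or message length.

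In the first part of the paper (see Section \ref{secResults}), we solve this problem on local horizons. For two candidate states, an optimal rule needs one number per message: each agent adds its private log-likelihood ratio to the \textit{clipped} log-beliefs of its neighbors. With the right clipping levels, no protocol gives a typical agent a smaller worst-case error, up to a term that vanishes as the number of nodes $n$ grows (see Theorem \ref{thmRule}). This holds for every $\eps<1/2$.

Our main result treats the estimation of an unknown state $\theta\in(0,1)$ from $T$ signals per agent. Suppose the horizon is local, $\eps\to0$, and $\log(1/\eps)=o(T)$. Then the smallest error that a typical agent can guarantee with high probability is (see Theorem \ref{thmMain})
\begin{equation}\label{eqPreview}
(\kappa+o(1))\,\eps\sqrt{\frac{\theta(1-\theta)}{T}},\qquad
\frac1\kappa=\inf_X\ \sup_{x\in\R}\bigg(\E\Big|Z+\sum_{j=1}^{D}X_j-x\Big|-\E|X-x|\bigg).
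\end{equation}
Here $X$ ranges over bounded symmetric random variables, the $X_j$ are copies of $X$, $Z$ is standard normal, and $D$ has the limiting in-degree law of a node sampled in proportion to its out-degree. All are independent. Thus, in regimes where averaging forgets the state, optimal agents have an error that is smaller than that of an isolated agent by a factor of order $\eps$.

The threshold $\kappa$ is all-or-nothing. If two states are separated by slightly more than twice \eqref{eqPreview}, almost every agent can tell them apart. If they are separated by slightly less, bots that neither communicate nor observe anything except the state can reduce almost every agent to guessing.

In the second part of the paper (see Section \ref{secGlobal}), we measure the cost of locality. A central observer who receives a report from every node attains \eqref{eqPreview} with Huber's constant $\sqrt{\pi/2}$ in place of $\kappa$ \cite{Huber64}. We show that $\kappa$ is always strictly larger, by a factor $1+\pi/(4d)+O(d^{-2})$ for $d$-regular graphs (see Proposition \ref{propKappa}). On a random $d$-regular graph, this loss persists even if all agents know the graph. But if they do, and if $d\geq4$, $T\gg\log n$ and $n^{-1/2}\ll\eps\ll1$, the optimal constant falls to exactly $\sqrt{\pi/2}$ (see Theorem \ref{thmGlobal}). Local and global learning therefore have different fundamental limits.

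Section \ref{secModel} defines the model, Sections \ref{secResults} and \ref{secGlobal} state the results, and Section \ref{secRelated} discusses related work. The proofs are in the appendices.

\textit{Notational conventions:} We write $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$, and $[x]_c$ for the projection of $x$ onto $[-c,c]$. The total mass of the absolute value of a signed measure is $\|\cdot\|$, so that $\TV(P,P')=\|P-P'\|/2$. Throughout, $Z$ is standard normal with distribution function $\Phi$. Limits are as $n\to\infty$, and the dependence of $\eps$ and $T$ on $n$ is suppressed.

\section{Learning model}\label{secModel}

The state of the world is a number $\theta\in(0,1)$. The network is a directed multigraph $G$ on $[n]$, in which an edge $j\to i$ means that $i$ hears $j$. The incoming edges of $i$ are numbered $1,\ldots,d_{in}(i)$. Independently of each other and of $G$, nodes are \textit{bots} with probability $\eps\in(0,1/2)$ and \textit{agents} otherwise. We evaluate learning at a uniformly random node $i^*$, conditioned to be an agent.

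Agent $i$ has a private seed $U(i)$, uniform on $(0,1)$, and receives a signal $s_t(i)\sim\text{Bernoulli}(\theta)$ at each time $t\in[T]$. Seeds and signals are independent. The \textit{view} of $i$ at time $t$ consists of $U(i)$, $d_{in}(i)$, the signals $s_1(i),\ldots,s_t(i)$, and the messages sent along its numbered incoming edges before time $t$.

A \textit{protocol} specifies the message that an agent broadcasts at each time $t\geq0$, and its output at time $T$, as arbitrary measurable functions of its view. These functions may depend on $n$, $\eps$, $T$ and the degree sequence. For example, agents may name themselves using their seeds and forward everything they have heard. We say the network is \textit{public} if the functions may also depend on $i$ and $G$. The network is not public unless we say so.

An \textit{attack} is any rule for choosing the messages of the bots. It may depend on the protocol, the state, the graph, the set of bots, $i^*$, and all past and future signals and seeds. A bot may send different messages along different edges. An attack is \textit{oblivious} if each bot independently broadcasts a random sequence of messages whose law depends only on the protocol and the state (and, in a public network, on $G$ and the bot's label).

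In \cite{VS}, bots always report an extreme belief, and the number of bots heard by each agent is prescribed. Here bots are unrestricted and that number is binomial (apart from multi-edges and loops). Our $\eps$ plays the role of the density $1-p_n$ in \cite{VS}.

\section{Learning outcome}\label{secResults}

\subsection{Graph model}

Fix positive integers $d_{out}(i),d_{in}(i)$, $i\in[n]$, with common sum $m$. The graph $G$ is the \textit{directed configuration model} (DCM): node $i$ has $d_{out}(i)$ outstubs and $d_{in}(i)$ instubs, and outstubs are matched to instubs uniformly at random. Let $D_n^*$ be the in-degree of a uniform node. Let $D_n$ be the in-degree of a node sampled in proportion to its out-degree. The DCM is \textit{$d$-regular} if all in- and out-degrees equal $d$. We use the following assumptions.
\begin{itemize}
\item[A1] $\sum_i d_{out}(i)^2=O(n)$, $D_n\to D$ in distribution, and $\E D_n\to\E D=\nu\in(1,\infty)$.
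\item[A2] $T\leq\zeta\log n/\log\nu$ for a constant $\zeta<1/2$.
\item[A3] $\eps\to0$ and $T\to\infty$.
\item[A4] $\log(1/\eps)=o(\min\{T,\log n\})$.
\end{itemize}

\subsection{Optimal rule}

Suppose first that the state is $\theta_+$ or $\theta_-$, with prior probabilities $w_+,w_->0$. Let $\Lambda_t(i)$ be the log-likelihood ratio, for $\theta_+$ against $\theta_-$, of the first $t$ signals of $i$. Under the \textit{clipped rule}, agent $i$ broadcasts $L_0(i)=0$ and then
\begin{equation}\label{eqRule}
L_t(i)=\Lambda_t(i)+\sum_{j\to i}\psi_{t-1}(L_{t-1}(j)),
\end{equation}
where $\psi_t$ is the projection onto an interval $[-c_t^-,c_t^+]$. A message that is not in $[-\infty,\infty]$ is read as $0$. At time $T$, the agent outputs $\theta_+$ if and only if $L_T(i)>\tau=\log(w_-/w_+)$.

The clipping levels are the same for all agents and are computed in advance. Let $\rho=\eps/(1-\eps)$ and $L_0^\pm=0$, and define recursively
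\begin{gather}
c_t^+=\min\{c\geq0:\E(e^{L_t^--c}-1)_+\leq\rho\},\qquad
c_t^-=\min\{c\geq0:\E(e^{-L_t^+-c}-1)_+\leq\rho\},\label{eqLevels}\\
L_{t+1}^\pm=\Lambda_{t+1}^\pm+\sum_{j=1}^{D_n}\psi_t(\tilde L_{t,j}^\pm).\label{eqEvolution}
\end{gather}
The variables on the right of \eqref{eqEvolution} are independent. The first has the law of $\Lambda_{t+1}(i)$ in state $\theta_\pm$. Each $\tilde L_{t,j}^\pm$ equals $\mp\infty$ with probability $\eps$ and is otherwise a copy of $L_t^\pm$. Define $L_T^{*\pm}$ like $L_T^\pm$, but with $D_n^*$ summands in the last step, and set
\[
e_T=w_-\P(L_T^{*-}>\tau)+w_+\P(L_T^{*+}\leq\tau).
\]

\begin{theorem}\label{thmRule}
Assume A1 and A2. There is a sequence $\delta_n\to0$, depending only on the degrees and $\zeta$, such that the following hold for all $\eps\in(0,1/2)$, all distinct $\theta_\pm\in(0,1)$, and all priors.
\begin{itemize}
\item[(a)] Under the clipped rule and any attack, $i^*$ errs with probability at most $e_T+\delta_n$.
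\item[(b)] For any protocol, there is an attack under which $i^*$ errs with probability at least $e_T-\delta_n$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appRule}. It applies Huber's least favorable distributions \cite{Huber65} at every hop, to the entire history that a neighbor could report. It also shows that $\E e^{\mp L_t^\pm}=1$, so $c_t^\pm\leq\log(1/\rho)$. Hence $|L_t(i)-\Lambda_t(i)|\leq d_{in}(i)\log(1/\rho)$ at all times, on any graph and under any attack. In particular, every agent who uses \eqref{eqRule} is almost surely correct at all large times, and no forgetting occurs.

\subsection{Main result}

We now let the state be any point of $(0,1)$, and measure errors in units of
\[
r_n(\theta)=\eps\sqrt{\theta(1-\theta)/T}.
\]

\begin{definition}
An accuracy $a>0$ is \textit{achievable} if there are protocols, not depending on $\theta$, whose outputs $\hat\theta$ satisfy
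\[
\sup_{\theta\in\Theta}\ \sup_{\text{attacks}}\ \P\big(|\hat\theta(i^*)-\theta|>a\,r_n(\theta)\big)\to0
\quad\text{for every compact }\Theta\subset(0,1).
\]
It is \textit{blocked} if, for every $\theta\in(0,1)$ and every sequence of protocols, there are attacks not depending on $i^*$ under which the laws of the final view of $i^*$ in the two states $\theta\pm a\,r_n(\theta)$ are at total variation distance $o(1)$.
\end{definition}

If $a$ is blocked and $a'<a$, then every protocol misses accuracy $a'$ with probability at least $1/2-o(1)$ in one of those two states, because the two target intervals are disjoint. Recall $\kappa$ from \eqref{eqPreview}.

\begin{theorem}\label{thmMain}
Assume A1 and A3.
\begin{itemize}
\item[(a)] If A4 holds, every $a>\kappa$ is achievable.
\item[(b)] If A2 holds, every $a<\kappa$ is blocked by oblivious attacks. For the $d$-regular DCM, this is true even if the network is public.
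\end{itemize}
\end{theorem}

\begin{proposition}\label{propKappa}
Assume A1, and let $p_2=\P(D\geq2)$, which is positive. Then
\[
\Big(1-\frac{\pi}{4(\nu+1)}\Big)^{-1}\leq\frac{\kappa}{\sqrt{\pi/2}}\leq1+\frac4{p_2}.
\]
If $D$ equals a constant $d\geq11$, the upper bound can be replaced by $(1-\frac{\pi}{4(d-4)})^{-1}$.
\end{proposition}

An estimator that achieves some accuracy in $(\kappa,a)$ distinguishes the states $\theta\pm a\,r_n(\theta)$. Theorems \ref{thmRule} and \ref{thmMain} therefore give the following.

\begin{corollary}\label{corJump}
Assume A1--A4, fix $\theta$ and $a$, and let $\theta_\pm=\theta\pm a\,r_n(\theta)$ be equally likely. The minimax error probability of $i^*$, and the worst-case error probability of the clipped rule, both tend to $1/2$ if $a<\kappa$ and to $0$ if $a>\kappa$.
\end{corollary}

Three remarks help to interpret these results.
\begin{itemize}
\item Let two states near $\theta$ differ by $\Delta$. Within the range A1--A4, Corollary \ref{corJump} identifies the critical horizon $T^*=4\kappa^2\theta(1-\theta)\eps^2/\Delta^2$. At time $0.99T^*$, bots can keep the population guessing. At time $1.01T^*$, almost everyone can be right. An isolated agent needs time of order $1/\Delta^2$.
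\item Take $\eps=(\log n)^{-1/2}$ and $T=(\log n)^{3/4}$, the values used in \cite{VS} to illustrate forgetting. There the error of averaging tends to $\theta$. The error in isolation has order $(\log n)^{-3/8}$, and the optimal error has order $(\log n)^{-7/8}$.
\item Part (a) remains true if an adversary who knows the degrees, but not the matching, chooses any set of bots holding at most $\eps m$ outstubs (see Appendix \ref{appPlacement}). For a given share of outstubs, corrupting nodes by degree thus cannot raise the threshold above $\kappa$.
\end{itemize}

Theorem \ref{thmMain} is proved in Appendix \ref{appMain} and Proposition \ref{propKappa} in Appendix \ref{appKappa}. Here we give an informal reason for the formula \eqref{eqPreview}. When the states are $\theta\pm a\,r_n(\theta)$, a private log-likelihood ratio is close to $2\eps aZ$. Write the log-likelihood ratio of an incoming report as $2\eps X$. The function $x\mapsto\E|X-x|$ measures how useful the report is for each decision threshold $x$. An honest agent pools its sources and obtains $Y=aZ+\sum_{j\leq D}X_j$. The possibility that this agent is a bot then lowers the function $\E|Y-x|$ by exactly $1$, though never below the uninformative value $|x|$. Information therefore stays trapped at scale $\eps$ if some $X$ satisfies $\E|Y-x|-1\leq\E|X-x|$ for all $x$. The largest such $a$ is $\kappa$. For larger $a$, information grows with each hop until it outweighs the fixed loss, and it can then be amplified geometrically.

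The converse needs one further idea. The attack behind Theorem \ref{thmRule}(b) tailors each forgery to the bot's distance from $i^*$, so it only concerns the guarantee of an individual agent. To mislead everyone at once, a bot must tell a single story that works at all distances. We obtain such a story from a fixed point theorem.

\subsection{Comments on assumptions}

Assumption A1 describes a sparse graph whose neighborhoods branch, and A2 is the local horizon of \cite{VS}. Together they make the part of the network that can influence $i^*$ a tree with high probability. Assumption A4 leaves time for the $O(\log(1/\eps))$ rounds of communication that our estimator uses. It holds whenever A2 and A3 hold and $\eps T$ is bounded away from zero, which is the range in which averaging fails in \cite{VS}. Theorem \ref{thmMain}(a) does not need A2, so its guarantee holds on arbitrarily long horizons.

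Our results do not cover bots that are placed with knowledge of the matching. They also assume that agents know $\eps$.

\section{Global setting}\label{secGlobal}

One may suspect that A2 is needed in Theorem \ref{thmMain}(b) only for the proof. The next result shows that, at least for public networks, some bound on the horizon is necessary.

\begin{theorem}\label{thmGlobal}
Assume A3, and let the network be public.
\begin{itemize}
\item[(a)] If $G$ is the $d$-regular DCM for a fixed $d\geq4$, $T/\log n\to\infty$, and $\eps\sqrt n\to\infty$, then every $a>\sqrt{\pi/2}$ is achievable.
\item[(b)] On any sequence of graphs, every $a<\sqrt{\pi/2}$ is blocked.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appGlobal}. On a local horizon, each piece of evidence reaches $i^*$ along one path, and a bot can falsify everything behind it. On a long horizon, evidence arrives along many paths and can be cross-checked, so that a bot can in effect falsify only its own signals. Our protocol for part (a) uses exhaustive search and is not computationally efficient.

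For public random regular networks of degree at least four, Theorems \ref{thmMain} and \ref{thmGlobal} show that the price of locality is exactly $\kappa/\sqrt{\pi/2}>1$. We do not determine the constant for horizons of order $\log n$ beyond A2, or for long horizons when the network is not public.

\section{Related work}\label{secRelated}

Huber \cite{Huber65} showed that a clipped likelihood ratio test is minimax for independent contaminated observations, and in \cite{Huber68} he inverted such tests to obtain estimators. We use both ideas, and parts (i) and (ii) of Lemma \ref{lemHuber} are his. The closest network results are \cite{VBP} and \cite{HTQC}, which establish minimax optimality of such tests in parallel, tandem and tree networks. There the \textit{observations} are contaminated and every node relays faithfully. Here the relays themselves are corrupt. The distribution being contaminated at one hop is then the result of all earlier hops, which leads to the recursion \eqref{eqLevels}--\eqref{eqEvolution} and to its threshold.

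Byzantine nodes have been studied in parallel detection networks \cite{MMT} and in trees that relay one-bit decisions \cite{KBHV}. In non-Bayesian learning, the rules of \cite{SV,MRS} identify the state as $T\to\infty$, assuming a bound on the number of Byzantine nodes (in total or per neighborhood) and enough connectivity. Worst-case error exponents under authenticated communication are studied in \cite{MC}. Clipping is used for robust gossip in \cite{HKJ}. The order $\eps/\sqrt T$ is known for learning from untrusted batches at a central server \cite{QV,YCRB}. Our contribution is not this order. It is the exact optimum over all protocols on a sparse network, the discontinuity at that optimum, and the strict gap from the centralized constant.

An adversary who may replace whole subtrees appears in the work of Moitra, Perry and Wein \cite{MPW} on broadcasting on trees; see also \cite{HL}. They analyze recursive majority and find that its performance changes discontinuously. In that problem information starts at the leaves. In ours it enters weakly at every node, and the question is whether it can accumulate. Tracking the law of a message along a tree is the density evolution method of coding theory \cite{RU}. Our amplification step is a form of von Neumann's majority of three \cite{vN} and of the median rule in \cite{DGMSS}.

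Finally, Theorem \ref{thmGlobal}(b) is Huber's classical argument. Part (a) adapts the method of Upfal \cite{Upfal} for almost-everywhere agreement \cite{DPPU}, in which a node searches for a large set whose internal paths carry consistent messages. To obtain the exact constant, we show that only $o(\eps n)$ agents need to be discarded, and we combine the search with a goodness-of-fit test.

\appendices

\section{Auxiliary results}

\subsection{Branching process approximation}

Let $\hat G$ be the random tree in which the root has $D_n^*$ children and every other node independently has $D_n$ children. Edges point toward the root. The root is an agent, and the other nodes are independently bots with probability $\eps$. The following coupling is standard \cite{CLO,VS}.

\begin{lemma}\label{lemTree}
Assume A1 and let $K=\lfloor\zeta\log n/\log\nu\rfloor$ with $\zeta<1/2$. The depth-$K$ incoming neighborhood of $i^*$, with its in-degrees and bots, can be coupled to agree with the first $K$ generations of $\hat G$ with probability $1-\delta_n$, where $\delta_n\to0$ depends only on the degrees and $\zeta$.
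\end{lemma}
\begin{proof}
Explore from $i^*$ in breadth-first order, drawing for each instub one of the $m$ outstubs uniformly and independently. This generates $\hat G$. It also generates the DCM until an outstub of a previously seen node is drawn. Since $m=O(n)$, the expected number of draws up to depth $K$ is at most $(m/n)K(\E D_n)^K=n^{\zeta+o(1)}$. So with high probability there are at most $N=n^{\zeta'}$ draws, where $\zeta<\zeta'<1/2$. The probability of a repetition in $N$ draws is at most $N/n+N^2\sum_id_{out}(i)^2/m^2=O(N^2/n)$.
\end{proof}

\subsection{Least favorable distributions}

A \textit{pair} $P=(P_+,P_-)$ consists of two probability measures on a common space. For $|x|\leq1/\eps$, define
\[
V_P(x)=\frac1\eps\Big\|\frac{1-\eps x}{2}P_+-\frac{1+\eps x}{2}P_-\Big\|.
\]
Note that $V_P(0)=\TV(P_+,P_-)/\eps$.

\begin{lemma}\label{lemHuber}
Let $P$ be a pair on a finite set, and let $L=\log(P_+/P_-)\in[-\infty,\infty]$. Let $c^\pm$ be the least $c\geq0$ such that $\sum(e^{-c}P_\pm-P_\mp)_+\leq\rho$, and let $\psi$ be the projection onto $[-c^-,c^+]$. There are probability measures $N_\pm$ such that the pair $Q_\pm=(1-\eps)P_\pm+\eps N_\pm$ satisfies:
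\begin{itemize}
\item[(i)] $\log(Q_+/Q_-)=\psi(L)$, and in particular $Q_+=Q_-$ if $\TV(P_+,P_-)\leq\rho$;
\item[(ii)] $\psi(L)=\psi(\mp\infty)$ almost surely under $N_\pm$;
\item[(iii)] $V_Q(x)\leq\max\{|x|,V_P(x)-1\}$ for $|x|\leq1/\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $v=\TV(P_+,P_-)$. If $v\leq\rho$, then $c^\pm=0$. Take $Q_+=Q_-=\max\{P_+,P_-\}/(1+v)$. This dominates $(1-\eps)P_\pm$ because $1+\rho=1/(1-\eps)$, and (i)--(iii) are immediate.

If $v>\rho$, then $c^\pm>0$ and their defining inequalities are equalities. Take
\[
N_+=(e^{-c^-}P_--P_+)_+/\rho,\qquad N_-=(e^{-c^+}P_+-P_-)_+/\rho .
\]
These are supported on $\{L<-c^-\}$ and $\{L>c^+\}$, which gives (ii). Also $Q_\pm=(1-\eps)\max\{P_\pm,e^{-c^\mp}P_\mp\}$, which gives (i).

For (iii), let $\alpha=(1-\eps x)/2$ and $\beta=1-\alpha$. If $\alpha Q_+-\beta Q_-$ does not change sign, its norm is $|\alpha-\beta|=\eps|x|$. Otherwise $-c^-<\log(\beta/\alpha)<c^+$ by (i). Then $\alpha Q_+-\beta Q_-$ has the same sign as $\alpha P_+-\beta P_-$ everywhere, and this sign is negative on the support of $N_+$ and positive on that of $N_-$. Hence its norm is $(1-\eps)\|\alpha P_+-\beta P_-\|-\eps\alpha-\eps\beta\leq\eps(V_P(x)-1)$.
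\end{proof}

\subsection{Nearby states}

\begin{lemma}\label{lemProduct}
Let $\xi_1,\ldots,\xi_k\geq-1$ be independent and centered, with variances summing to $v$. Then $\E|\prod_j(1+\xi_j)-1-\sum_j\xi_j|\leq3v$.
\end{lemma}
\begin{proof}
By orthogonality, the second moment of the expression is $\prod_j(1+\E\xi_j^2)-1-v\leq e^v-1-v$, which is at most $v^2$ if $v\leq1$. If $v>1$, the triangle inequality gives the bound $2+\sqrt v\leq3v$.
\end{proof}

The density of $N$ signals in state $u+h\eps\sqrt{u(1-u)/N}$, relative to state $u$, is
\begin{equation}\label{eqDensity}
\prod_{t=1}^N\bigg(1+h\eps\frac{s_t-u}{\sqrt{Nu(1-u)}}\bigg)=1+h\eps\bar S+O(h^2\eps^2)\ \text{ in }L^1,\qquad
\bar S=\frac{\sum_t(s_t-u)}{\sqrt{Nu(1-u)}},
\end{equation}
by Lemma \ref{lemProduct}. Suppose $N\to\infty$ and $u$ stays in a compact subset of $(0,1)$. In state $u$, the variable $\bar S$ has variance $1$ and tends to $Z$ in distribution. It therefore tends to $Z$ in $L^1$ under the quantile coupling. Consequently, if $h\to a$ and $\eps\to0$,
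\begin{equation}\label{eqTV}
\TV\big(\text{laws of $N$ signals in the states }u\pm h\eps\sqrt{u(1-u)/N}\big)=\eps\big(a\sqrt{2/\pi}+o(1)\big).
\end{equation}

\section{Proof of Theorem \ref{thmRule}}\label{appRule}

By Lemma \ref{lemTree}, it suffices to prove both statements at the root of $\hat G$, with $\delta_n=0$.

(a) The update \eqref{eqRule} is nondecreasing in every incoming message. So under any attack, the root's value $L_T$ lies between its values when all bots always send $-\infty$ and when they always send $+\infty$. By induction on \eqref{eqEvolution}, the first has the law of $L_T^{*+}$ in state $\theta_+$, and the second has the law of $L_T^{*-}$ in state $\theta_-$. The error probability is thus at most $e_T$.

(b) A \textit{time-$0$ record} is an in-degree occurring in the degree sequence. A \textit{time-$t$ record} consists of such an in-degree $d$, a string of $t$ signals, and $d$ time-$(t-1)$ records. There are finitely many records for each $t$. Once seeds are attached to its nodes, a time-$t$ record determines the view and messages that its top node would have up to time $t$ if all its nodes followed the protocol.

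Define pairs $P^t$ on time-$t$ records as follows. Let $P^0_\pm$ be the law of $D_n$. Given $P^t$, obtain $Q^t$ and $N^t$ from Lemma \ref{lemHuber}. Let $P_\pm^{t+1}$ be the law of an in-degree $D_n$, of $t+1$ signals in state $\theta_\pm$, and of $D_n$ independent records with law $Q_\pm^t$.

We claim that $\lambda_t=\log(P_+^t/P_-^t)$ is finite and has the law of $L_t^\pm$ under $P_\pm^t$. This is clear for $t=0$. If it holds for $t$, then the levels in Lemma \ref{lemHuber} are those in \eqref{eqLevels}. By (i), $\lambda_{t+1}$ is the log-likelihood ratio of the signals plus the sum of $\psi_t(\lambda_t)$ over the subrecords. By (ii), each summand has the law of $\psi_t(\tilde L_{t,j}^\pm)$. This is \eqref{eqEvolution}, and the claim follows.

Now consider the following attack in state $\theta_\pm$. A bot at depth $k\in[T]$ draws a record from $N_\pm^{T-k}$, attaches fresh seeds, and sends the messages of that record's top node up to time $T-k$. Its later messages cannot affect the root. Call this record the bot's \textit{apparent record}. The apparent record of an agent at depth $k$ consists of its in-degree, its first $T-k$ signals, and (if $k<T$) the apparent records of its children. By induction from depth $T$, the apparent record at depth $k\geq1$ has law $P_\pm^{T-k}$ given that the node is an agent, and law $Q_\pm^{T-k}$ unconditionally.

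The root's output is a function of its apparent record and of independent seeds. The log-likelihood ratio of that record has the law of $L_T^{*\pm}$. By the Neyman--Pearson lemma, the error probability is at least $e_T$. \qed

\section{Proof of Theorem \ref{thmMain}}\label{appMain}

We prove part (b) first, and then part (a) in three steps.

\subsection{Proof of part (b)}

Fix $a<\kappa$ and $\theta$, and put $\theta_\pm=\theta\pm a\,r_n(\theta)$. Multiplying a nearly optimal variable in \eqref{eqPreview} by $a$, we find a bounded symmetric $X$ and a constant $\lambda<1$ such that
\begin{equation}\label{eqBarrier}
\E\Big|aZ+\sum_{j=1}^DX_j-x\Big|\leq\E|X-x|+\lambda\qquad\forall\ x\in\R.
\end{equation}
Let $\mu$ be the law of $X$. For large $n$, $R_\pm(dy)=(1\pm\eps y)\mu(dy)$ is a pair, and $V_R(x)=\E|X-x|$.

\textit{One round of pooling.} For any pair $Q$, let $(\Gamma Q)_\pm$ be the joint law of $D_n$, of $T$ signals in state $\theta_\pm$, and of $D_n$ independent draws from $Q_\pm$. We first claim that
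\begin{equation}\label{eqOrder}
V_Q\leq V_R\quad\Longrightarrow\quad V_{\Gamma Q}\leq V_{\Gamma R}.
\end{equation}
By homogeneity, the hypothesis says that $\|\alpha Q_+-\beta Q_-\|\leq\|\alpha R_+-\beta R_-\|$ for all $\alpha,\beta\geq0$. This relation survives taking the product with any pair $P$. Indeed, if $P_\pm$ has density $f_\pm$ with respect to $\sigma$, then
\[
\|\alpha\,Q_+\otimes P_+-\beta\,Q_-\otimes P_-\|=\int\|\alpha f_+(z)Q_+-\beta f_-(z)Q_-\|\,\sigma(dz).
\]
Conditioning on $D_n$ and replacing the factors $Q$ by $R$ one at a time proves \eqref{eqOrder}.

Next we estimate $V_{\Gamma R}$. Use the reference measure under which the signals are Bernoulli$(\theta)$ and the draws $X_j$ have law $\mu$. The density of $(\Gamma R)_\pm$ is the product in \eqref{eqDensity}, with $N=T$, $u=\theta$ and $h=\pm a$, multiplied by $\prod_{j\leq D_n}(1\pm\eps X_j)$. Lemma \ref{lemProduct}, applied given $D_n$, yields
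\[
V_{\Gamma R}(x)\leq\E\Big|a\bar S+\sum_{j=1}^{D_n}X_j-x\Big|+3\eps\big(a^2+\E D_n\,\E X^2\big).
\]
We can couple $\bar S\to Z$ and, by A1, $D_n\to D$ in $L^1$. So the right side converges to the left side of \eqref{eqBarrier}, uniformly in $x$. For all large $n$, therefore,
\begin{equation}\label{eqGain}
V_{\Gamma R}\leq V_R+1.
\end{equation}

\textit{A forgery that works at every distance.} Fix such an $n$. A \textit{depth-$k$ record} is defined like a time-$k$ record, except that each of its nodes carries $T$ signals. Let $\mathcal K$ be the set of pairs $Q$ on the finite set of depth-$T$ records such that $V_Q\leq V_R$. This set is compact and convex. It contains every pair with $Q_+=Q_-$, since then $V_Q(x)=|x|\leq\E|X-x|$.

For $Q\in\mathcal K$, the pair $\Gamma Q$ lives on depth-$(T+1)$ records. Let $\bar\Gamma Q$ be its image when the last generation is deleted. Taking images does not increase norms, so \eqref{eqOrder} and \eqref{eqGain} give $V_{\bar\Gamma Q}\leq V_R+1$. By Lemma \ref{lemHuber}(iii), the set
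\[
F(Q)=\{Q'\in\mathcal K:\ Q'_\pm\geq(1-\eps)(\bar\Gamma Q)_\pm\}
\]
is nonempty. It is convex, and $F$ has a closed graph because $\bar\Gamma$ is a polynomial map. Kakutani's fixed point theorem gives $Q\in F(Q)$. That is, for some probability measures $N_\pm$,
\begin{equation}\label{eqFixed}
Q_\pm=(1-\eps)(\bar\Gamma Q)_\pm+\eps N_\pm,\qquad\TV(Q_+,Q_-)=\eps V_Q(0)\leq\eps\,\E|X|.
\end{equation}

\textit{The attack.} In state $\theta_\pm$, each bot independently draws a record from $N_\pm$, attaches fresh seeds, and broadcasts the messages that the top node of this record would send under the protocol. This attack is oblivious.

On $\hat G$, define apparent depth-$k$ records for $k\leq T$. For a bot, this is its forged record cut at depth $k$. For an agent, it consists of its in-degree, its signals, and (if $k>0$) the apparent depth-$(k-1)$ records of its children. By \eqref{eqFixed} and induction on $k$, the apparent depth-$k$ record of a non-root node has the law of $Q_\pm$ cut at depth $k$.

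The root's view is a function of its in-degree, its signals, the apparent depth-$T$ records of its children, and independent seeds. By \eqref{eqTV}, \eqref{eqFixed} and Lemma \ref{lemTree}, the two laws of the view of $i^*$ are at total variation distance at most
\[
\eps\big(a\sqrt{2/\pi}+o(1)\big)+\eps\,\E D_n^*\,\E|X|+2\delta_n\to0,
\]
where we used $\E D_n^*=m/n=O(1)$.

Finally, suppose $G$ is $d$-regular and public. Every record then has the shape of a $d$-ary tree. A bot identifies its record with the tree of directed walks into itself in $G$, and simulates the protocol with the true labels and the forged signals. Given any $(G,i^*)$ for which the depth-$T$ neighborhood of $i^*$ is a tree, the apparent records have the laws found above. The same bound follows. \qed

\subsection{Step 1 for part (a): information escapes}

Fix $a>\kappa$. Starting from $X^{(-1)}=0$, define for $k\geq0$
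\[
Y^{(k)}=aZ+\sum_{j=1}^DX_j^{(k-1)},\qquad c_k=\min\{c\geq0:\E(|Y^{(k)}|-c)_+\leq1\},\qquad X^{(k)}=[Y^{(k)}]_{c_k},
\]
where the sum uses independent copies. All these variables are symmetric and integrable.

\begin{lemma}\label{lemEscape}
$\sup_k\E|Y^{(k)}|=\infty$.
\end{lemma}
\begin{proof}
Let $v_k(x)=\E|X^{(k)}-x|$. We first check that for $k\geq0$,
\begin{equation}\label{eqClip}
v_k(x)=\max\{|x|,\ \E|Y^{(k)}-x|-1\}.
\end{equation}
The inequality $\geq$ follows from Jensen's inequality and the triangle inequality. If $|x|\geq c_k$, then $v_k(x)=|x|$. If $|x|<c_k$, then $c_k>0$ and $|Y^{(k)}-x|-|X^{(k)}-x|=(|Y^{(k)}|-c_k)_+$ has mean exactly $1$. This proves \eqref{eqClip}.

We have $v_{-1}\leq v_0$. If $v_{k-1}\leq v_k$, replacing summands one at a time gives $\E|Y^{(k)}-x|\leq\E|Y^{(k+1)}-x|$, so $v_k\leq v_{k+1}$ by \eqref{eqClip}. Thus $v_k$ is nondecreasing in $k$.

Next we show that $c_k\to\infty$. Otherwise, along a subsequence, the $X^{(k)}$ are uniformly bounded and converge in distribution to a bounded symmetric $X$. By monotonicity, $v_k(x)\leq\E|X-x|$ for all $k$. Passing to the limit along the subsequence in $\E|Y^{(k+1)}-x|-1\leq v_{k+1}(x)$ gives \eqref{eqBarrier} with $\lambda=1$. Using $X/a$ in \eqref{eqPreview} then shows $a\leq\kappa$, a contradiction.

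Now suppose $\E|Y^{(k)}|\leq M$ for all $k$, and let $\varphi_k$ be the characteristic function of $Y^{(k)}$. Since $\P(X^{(k)}\neq Y^{(k)})\leq M/c_k$ and $D\geq1$,
\[
|\varphi_{k+1}(t)|\leq e^{-a^2t^2/2}\big(|\varphi_k(t)|+2M/c_k\big).
\]
Hence $\varphi_k(t)\to0$ for each $t\neq0$. This contradicts $\varphi_k(t)\geq1-M|t|$.
\end{proof}

From now on, let $M=160/p_2^2$ and fix $k$ such that $\E|Y^{(k)}|>M$. Note that $k$ does not depend on $n$.

\subsection{Step 2 for part (a): estimates with a small advantage}

The protocol communicates only in the last $K=k+2\ell^*+1$ rounds, where $\ell^*=O(\log(1/\eps))$ is chosen in Step 3. By A4, $T_0=T-K$ satisfies $T_0/T\to1$, and $K=o(\log n)$. By Lemma \ref{lemTree}, we may work on $\hat G$. It is convenient to give signals and seeds to bots as well. We let the state vary with $n$ in a compact set, which yields the required uniformity.

Let $S(i)$ be the sum of the first $T_0$ signals of $i$, and let $F_u$ be the Binomial$(T_0,u)$ distribution function. For $u\in(0,1)$, put
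\[
Z(i,u)=\Phi^{-1}\big((1-U(i))F_u(S(i)-1)+U(i)F_u(S(i))\big).
\]
This is continuous and nonincreasing in $u$. In state $u$ it is exactly standard normal, and it is in quantile coupling with $S(i)$.

For $k$ rounds, agents forward the pairs $(S,U)$, replacing malformed reports by a default. Each agent $i$ then holds a reported tree of depth $k$, on which it evaluates
\[
Y_0(j,u)=aZ(j,u),\qquad Y_{l+1}(j,u)=aZ(j,u)+\sum_{j'\to j}[Y_l(j',u)]_{c_l}.
\]
Its preliminary estimate is $\hat\theta_0(i)=\sup\{u:Y_k(i,u)>0\}$, with $\sup\emptyset=0$.

Define $\underline Y_l$ by the same recursion on the true tree, except that a child who is a bot contributes $-c_l$. Define $\overline Y_l$ similarly with $+c_l$. Under any attack, $\underline Y_k\leq Y_k\leq\overline Y_k$ at every agent. With $u_\pm=\theta\pm a\,r_n(\theta)$, it follows that
\begin{equation}\label{eqInvert}
\underline Y_k(i,u_-)>0\ \Rightarrow\ \hat\theta_0(i)\geq u_-,\qquad
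\overline Y_k(i,u_+)<0\ \Rightarrow\ \hat\theta_0(i)\leq u_+ .
\end{equation}

\begin{lemma}\label{lemBias}
In state $\theta$, at a non-root node $i$ of $\hat G$, the events $\{\underline Y_k(i,u_-)>0\}$ and $\{\overline Y_k(i,u_+)<0\}$ each have probability $\frac12+\frac\eps2(\E|Y^{(k)}|+o(1))$.
\end{lemma}
\begin{proof}
We treat the first event. The second follows by reversing all signs. Let $\check P$ denote the reflection of a law $P$ on $\R$. For laws $P_n$ and a symmetric integrable law $\mu$, write $P_n\leadsto\mu$ if
\[
\|P_n-\mu\|\to0\quad\text{and}\quad\Big\|\frac{P_n-\check P_n}{2\eps}-y\,\mu(dy)\Big\|\to0 .
\]
We use the same notation for random variables. The relation has three properties.

\textit{Signals.} We have $\theta=u_-+(a+o(1))\eps\sqrt{u_-(1-u_-)/T_0}$. By \eqref{eqDensity} and the quantile coupling, the law of $Z(i,u_-)$ in state $\theta$ has density $1+\eps az+o(\eps)$ relative to the standard normal law, with the error measured in $L^1$. Hence $aZ(i,u_-)\leadsto aZ$.

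\textit{Sums.} If $P_n\leadsto\mu$ and $P_n'\leadsto\mu'$, then $P_n*P_n'\leadsto\mu*\mu'$. This follows from the identities
\[
P_n*P_n'-\check P_n*\check P_n'=(P_n-\check P_n)*P_n'+\check P_n*(P_n'-\check P_n'),\qquad
(y\mu)*\mu'+\mu*(y\mu')=y(\mu*\mu').
\]
It extends to sums of $D_n$ independent copies, with $D$ copies in the limit, because $\|P_n^{*d}-\check P_n^{*d}\|\leq d\|P_n-\check P_n\|=O(d\eps)$ and the $D_n$ are uniformly integrable.

\textit{Clipping.} Suppose $P_n\leadsto\mu$, where $\mu$ is the law of $Y^{(l)}$, and let $c=c_l$. Let $P_n'$ be the mixture of the image of $P_n$ under $[\cdot]_c$, with weight $1-\eps$, and the point mass $\delta_{-c}$, with weight $\eps$. Then $(P_n'-\check P_n')/(2\eps)$ converges to the image of $y\mu(dy)$ minus $(\delta_c-\delta_{-c})/2$. If $c>0$, that image has an atom at $c$ of size
\[
\E[Y^{(l)};Y^{(l)}\geq c]=c\,\P(Y^{(l)}\geq c)+\tfrac12,
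\]
and the opposite atom at $-c$. The terms $\frac12$ cancel, so $P_n'\leadsto X^{(l)}$. If $c=0$, this conclusion is trivial.

By induction on $l$, these properties give $\underline Y_k(i,u_-)\leadsto Y^{(k)}$. Evaluating on $(0,\infty)$ shows that $\P(\underline Y_k>0)-\P(\underline Y_k<0)=\eps(\E|Y^{(k)}|+o(1))$. Finally, $\P(\underline Y_k=0)=0$, because $Z(i,u_-)$ has a density and is independent of the other summands.
\end{proof}

\subsection{Step 3 for part (a): amplification}

The agents next run $\ell^*$ stages of two rounds each. Write $i1,i2,\ldots$ for the children of $i$. If both $i$ and $i1$ have at least two children, then $\hat\theta_{\ell+1}(i)$ is the median of the values $\hat\theta_\ell$ relayed from $i11$, $i12$ and $i21$. Otherwise it is the value relayed from $i11$. At most five descendants of $i$ take part. In the last round, each agent outputs the value $\hat\theta_{\ell^*}$ of its first child.

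Call a non-root node $i$ \textit{low at stage $0$} if $\underline Y_k(i,u_-)\leq0$. Call it \textit{low at stage $\ell+1$} if one of the participating descendants is a bot, or if a majority of the one or three consulted grandchildren are low at stage $\ell$. These events are defined on the true tree and do not depend on the attack. By \eqref{eqInvert} and induction, an agent that is not low at stage $\ell$ has $\hat\theta_\ell\geq u_-$.

Let $q_\ell$ be the probability of being low at stage $\ell$. Three grandchildren are consulted with probability $g=\P(D_n\geq2)^2$, which is at least $p_2^2/2$ for large $n$. Their subtrees are independent, so
\[
q_{\ell+1}\leq(1-g)q_\ell+g(3q_\ell^2-2q_\ell^3)+5\eps .
\]
Put $b_\ell=1-2q_\ell$. Whenever $b_\ell\geq0$, this gives
\[
b_{\ell+1}\geq b_\ell+\frac g2b_\ell(1-b_\ell^2)-10\eps\geq b_\ell+\frac{p_2^2}{8}\min\{b_\ell,1-b_\ell\}-10\eps .
\]
For large $n$, Lemma \ref{lemBias} gives $b_0\geq M\eps$, and $M\eps\leq1/2$. While $\min\{b_\ell,1-b_\ell\}\geq M\eps$, the increment is at least $\frac{p_2^2}{16}\min\{b_\ell,1-b_\ell\}$. So $b_\ell$ grows geometrically until it passes $1/2$, and then $1-b_\ell$ decays geometrically. Once $1-b_\ell\leq M\eps$, this remains true, because $(1-p_2^2/8)M+10\leq M$. Hence $q_{\ell^*}\leq M\eps/2$ for $\ell^*=\lceil C\log(1/\eps)\rceil$, where $C$ depends only on $p_2$.

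The same argument bounds the probability of exceeding $u_+$. The root's first child is a bot with probability $\eps$. Thus, under every attack, $\P(|\hat\theta(i^*)-\theta|>a\,r_n(\theta))\leq(M+1)\eps+\delta_n\to0$. \qed

\subsection{Bots chosen by degree}\label{appPlacement}

Suppose the bots form a fixed set holding $\eps'm\leq\eps m$ outstubs. There are at most $\eps m=o(n)$ of them. In the exploration of Lemma \ref{lemTree}, each draw is a bot with probability $\eps'$. Otherwise its in-degree is distributed as $D_n$ conditioned on an event of probability $1-\eps'$. This conditional law still converges to that of $D$ in distribution and in mean. Relabeling further nodes at random as bots who behave honestly raises $\eps'$ to $\eps$. The subtrees behind bots play no role in Steps 2 and 3, and the protocol depends on the degree sequence only through $D$. So those steps apply unchanged.

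\section{Proof of Proposition \ref{propKappa}}\label{appKappa}

Let $J(X)$ be the supremum in \eqref{eqPreview}. Put $H(x)=\E|Z+x|$ and $h_0=H(0)=\sqrt{2/\pi}$. The function $H$ is even, convex and $1$-Lipschitz, and $H''(x)=h_0e^{-x^2/2}$.

For the lower bound on $\kappa$, take $X=\pm c$ with equal probabilities. Then $\E|X-x|=\max\{c,|x|\}$ and $\E|Z+\sum_{j\leq D}X_j-x|\leq H(x)+h_0\nu c^2/2$. The function $H(x)-\max\{c,|x|\}$ is largest at $|x|=c$. So $J(X)\leq h_0-c+h_0(\nu+1)c^2/2$. Choosing $c=1/(h_0(\nu+1))$ gives $1/\kappa\leq h_0(1-\frac{\pi}{4(\nu+1)})$.

For the upper bounds, let $X$ be bounded and symmetric, with $y=\E|X|$. Let $\Sigma_d$ be a sum of $d$ independent uniform signs. Write each $X_j$ as an independent sign times $|X_j|$. Jensen's inequality, applied given the signs, yields
\begin{equation}\label{eqSigns}
\E|z+X_1+\cdots+X_d|\geq\E|z+y\Sigma_d|\qquad\forall\ z\in\R .
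\end{equation}
Dropping $Z$ and all summands after the second, again by Jensen's inequality, we obtain
\[
J(X)\geq p_2\big(\E|X_1+X_2-x|-\E|X_1-x|\big)\qquad\forall\ x\in\R .
\]
Add the case $x=0$ to the average of the cases $x=-X_3$. Since $\E|\Sigma_3|=3/2$, \eqref{eqSigns} gives $2J(X)\geq p_2(\E|X_1+X_2+X_3|-y)\geq p_2y/2$. Also $J(X)\geq h_0-y$, by taking $x=0$ in \eqref{eqPreview}. Hence $h_0\leq(1+4/p_2)J(X)$.

Finally let $D=d\geq11$. By \eqref{eqSigns}, $J(X)\geq f(y)$, where $f(y)=\E H(y\Sigma_d)-y$ is convex. We have $H(x)\geq h_0(1+x^2/2-x^4/24)$ and $\E\Sigma_d^4\leq3d^2$. So for $0\leq y\leq4/d$,
\[
f(y)\geq h_0+\frac{h_0}{2}(d-4)y^2-y\geq h_0\Big(1-\frac{\pi}{4(d-4)}\Big).
\]
At $y=4/d$ the middle expression exceeds $h_0=f(0)$, since $2h_0(1-4/d)>1$. By convexity, $f(y)\geq h_0$ for all larger $y$. \qed

\section{Proof of Theorem \ref{thmGlobal}}\label{appGlobal}

\subsection{Proof of part (b)}

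Let $P_\pm$ be the laws of $T$ signals in the states $\theta\pm a\,r_n(\theta)$. By \eqref{eqTV}, $\TV(P_+,P_-)\leq\eps\leq\rho$ for large $n$. Lemma \ref{lemHuber} then gives $N_\pm$ with $Q_+=Q_-$. Let each bot draw its signals from $N_\pm$ and follow the protocol. The signals used by all nodes other than $i^*$ have the same joint law in both states. So the two laws of the view of $i^*$ differ by at most $\TV(P_+,P_-)\to0$. \qed

\subsection{Step 1 for part (a): cores}

Choose $\delta>0$ with $1+4\delta<a\sqrt{2/\pi}$. A set $C\subset[n]$ is a \textit{core} if $|C|\geq n-(1+\delta)\eps n$ and each node of $C$ is joined to $[n]\setminus C$ by at most one edge, counting both directions.

\begin{lemma}\label{lemCore}
There is $K=O(\log n)$ such that, with probability tending to $1$:
\begin{itemize}
\item[(i)] for any cores $C,C'$ and any $v,w\in C\cap C'$, there is a directed walk from $w$ to $v$ inside $C\cap C'$ of length at most $K$;
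\item[(ii)] some core contains $i^*$ and no bots.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that there are $\gamma,\gamma'>0$ such that, with high probability:
\begin{itemize}
\item[(E1)] every nonempty $W$ with $|W|\leq\gamma n$ spans fewer than $\frac32|W|$ edges;
\item[(E2)] every $W$ with $\gamma n\leq|W|\leq(1-\gamma)n$ receives at least $\gamma'n$ edges from outside $W$.
\end{itemize}
Let $|W|=s$. Any $j$ given instubs are all matched into $W$ with probability at most $(s/n)^j$. So (E1) fails with probability at most $\sum_{1\leq s\leq\gamma n}\binom ns2^{ds}(s/n)^{3s/2}\leq\sum_{1\leq s\leq\gamma n}(e2^d\sqrt{s/n})^s$, which tends to $0$ if $e2^d\sqrt\gamma\leq1/2$. The probability that $W$ receives exactly $j$ outside edges is
\[
\binom{ds}{j}\binom{dn-ds}{j}\Big/\binom{dn}{ds}\leq\binom{dn}{j}^2\binom ns^{-d}.
\]
In the range of (E2), $\binom ns^{1-d}\leq2^{-\gamma n}$. A union bound over $W$ and $j<\gamma'n$ proves (E2) for small $\gamma'$.

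(i) Each node of $I=C\cap C'$ has at least $d-2\geq2$ incoming edges from $I$. Let $W_l$ be the set of nodes that reach $v$ inside $I$ in at most $l$ steps. Then $W_{l+1}$ spans at least $2|W_l|$ edges. By (E1), $|W_{l+1}|\geq\frac43|W_l|$ unless $|W_{l+1}|>\gamma n$. Once the size exceeds $\gamma n$, (E2) shows that each step adds at least $\gamma'n/d-2(1+\delta)\eps n$ nodes, until the size exceeds $(1-\gamma)n$. This takes $O(\log n)$ steps in total. By the same use of (E1) for outgoing edges, $w$ reaches more than $\gamma n$ nodes inside $I$ in $O(\log n)$ steps. The two sets intersect.

(ii) We ignore edge directions here. Conditioning $i^*$ to be an agent is conditioning on an event of probability $1-\eps$, so we may ignore it too. Call a bot \textit{crowded} if it is within distance $8$ of another bot or is an endpoint of two parallel edges. The expected number of pairs of parallel edges is $O(1)$. So the expected number of crowded bots is $O(\eps^2n+\eps)=o(\eps n)$.

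Delete all bots. Then repeatedly delete a node that has at least two edges to previously deleted nodes. Let $W$ consist of the first $k$ agents deleted, where $1\leq k\leq\gamma n/3$, and select two such edges for each of them. These $2k$ edges are distinct. They form a graph on $W\cup B'$, where $B'$ is a set of at most $2k$ bots. By (E1), $2k<\frac32(k+|B'|)$, so $|B'|>k/3$.

Consider an uncrowded $b\in B'$ and its component in this graph. The earliest deleted agent in the component has both its selected edges going to bots, and they cannot both go to $b$. So the component contains a second bot, at distance more than $8$ from $b$. It follows that $W$ has at least four nodes within distance $4$ of $b$. These nodes are different for different uncrowded bots. Thus $B'$ has at most $k/4$ uncrowded bots, and more than $k/12$ crowded ones.

Consequently, with high probability the process stops after deleting $o(\eps n)$ agents. The number of bots is $(1+o(1))\eps n$ with high probability, since $\eps n\to\infty$. The remaining nodes form a core without bots, and it contains the uniform node $i^*$ with high probability.
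\end{proof}

\subsection{Step 2 for part (a): the estimator}

Let $T_0=T-K$, so that $T_0/T\to1$. Let $S(i)$ be the sum of the first $T_0$ signals of $i$, and $F_u$ the Binomial$(T_0,u)$ distribution function. In the last $K$ rounds, agents forward these counts along all walks. An agent $v$ thereby obtains one report for each walk of length at most $K$ ending at $v$. If the walk contains no bot, the report is the count of its first node.

Agent $v$ calls $u\in(0,1)$ \textit{plausible} if there are a core $C\ni v$ and integers $(x_w)_{w\in C}$ with two properties. First, every walk of length at most $K$ from $w$ to $v$ inside $C$ reported $x_w$. Second, for all $s$,
\begin{equation}\label{eqFit}
\frac{|\{w\in C:x_w\leq s\}|}{n}\leq(1-\eps)F_u(s)+\delta\eps,\qquad
\frac{|\{w\in C:x_w>s\}|}{n}\leq(1-\eps)(1-F_u(s))+\delta\eps .
\end{equation}
It outputs the midpoint of the infimum and supremum of the plausible values, or $1/2$ if there are none.

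With high probability, the true state $\theta$ is plausible for $v=i^*$ under every attack. To see this, use the core from Lemma \ref{lemCore}(ii) and $x_w=S(w)$. The fraction of nodes that are agents is $1-\eps+O_\P(n^{-1/2})$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the agents' counts is uniformly within $O_\P(n^{-1/2})$ of $F_\theta$. Since $\eps\sqrt n\to\infty$, \eqref{eqFit} holds.

Now let $u<u'$ be plausible, with witnesses $(C,x)$ and $(C',x')$. By Lemma \ref{lemCore}(i), $x=x'$ on $C\cap C'$. For each $s$, every node of this intersection has $x_w>s$ or $x_w'\leq s$. So \eqref{eqFit} gives
\[
1-2(1+\delta)\eps\leq\frac{|C\cap C'|}{n}\leq(1-\eps)\big(1-F_u(s)+F_{u'}(s)\big)+2\delta\eps,
\]
and therefore
\begin{equation}\label{eqClose}
\max_s\,\big(F_u(s)-F_{u'}(s)\big)\leq\frac{(1+4\delta)\eps}{1-\eps}.
\end{equation}

Suppose the plausible set had diameter greater than $2a\,r_n(\theta)$. Then for some plausible $u<u'$, the interval $[u,u']$ would contain an interval $[u_1,u_2]\ni\theta$ of length exactly $2a\,r_n(\theta)$. Since $F_u$ decreases in $u$, the left side of \eqref{eqClose} would be at least $\max_s(F_{u_1}(s)-F_{u_2}(s))$. By monotonicity of the likelihood ratio, this is the total variation distance between $T_0$ signals in the states $u_1$ and $u_2$. By \eqref{eqTV}, it equals $\eps(a\sqrt{2/\pi}+o(1))$, which contradicts \eqref{eqClose} for large $n$ by the choice of $\delta$.

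The plausible set thus contains $\theta$ and has diameter at most $2a\,r_n(\theta)$, so the output is within $a\,r_n(\theta)$ of $\theta$. All estimates are uniform over attacks and over $\theta$ in compact sets. \qed

\end{document}
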